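# How Many Surveys Does It Take to Count an Unmarked Population? Sharp Bounds for a Partially Observed Queue

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many counts are needed to estimate the number of individuals that pass through a transient population in one season, when individuals cannot be told apart. The model is the $M_t/G/\infty$ queue with binomial detection of Winner, Bernstein and Sheldon. The birth intensity, the lifespan distribution and the constant detection probability are all unknown. We assume that the birth intensity has $s\ge1$ square-integrable derivatives and that very short lifespans are rare. We determine the required number of surveys up to constant factors, both for periodic surveys and for the best design fixed in advance. The result covers every detection probability and every small relative error down to the precision of a single count, up to a logarithmic factor. Surveys in short bursts are optimal, and periodic surveys can be worse by a power of the population size. The estimator has a closed form and also recovers the detection probability and the cumulative births and deaths. The lower bounds hold for the exact law of the counts and rest on an algebraic form of the merge/split move.

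## 1. Introduction

We study a population whose members arrive, stay for a while and leave. An observer visits $T$ times and counts the individuals present, missing some of them. Nobody is marked. We ask how large $T$ must be before the counts reveal how many individuals there were.

Winner et al. (2015) model this situation as a partially observed $M_t/G/\infty$ queue, motivated by insect monitoring. They point out that abundance is confounded with lifespan: many short lives and a few long ones can give the same expected counts. Imperfect detection adds a second confounding. The standard analysis, due to Zonneveld (1991), treats the counts as independent, so it depends on parametric assumptions to separate abundance from lifespan. Winner et al. restore the dependence and give a posterior sampler for known parameters. This leaves open how far the dependence resolves the two confoundings.

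Our main contribution is a sharp answer. Suppose that the population size is of order $\lambda$, the birth intensity has $s\ge1$ square-integrable derivatives, very short lifespans are rare, and the detection probability is an unknown constant that is at least $\alpha_0$. Put

$$\nu_0=\frac{1-\alpha_0}{\alpha_0},\qquad K=\max\Big\{\epsilon^{-2},\ (\lambda/\epsilon)^{1/(2s+1)}\Big\}. \tag{1}$$

For small $\epsilon$ with $\alpha_0\lambda\epsilon^2\ge\log^3\lambda$, the number of surveys necessary and sufficient for relative error $\epsilon$ in the worst case is of order

$$\frac1{\alpha_0^2\epsilon^2}+\frac{\nu_0K}{\epsilon^2}\quad\text{(best non-adaptive design)},\qquad \frac1{\alpha_0^2\epsilon^2}+K+\frac{\nu_0K^{3/2}}{\epsilon}\quad\text{(periodic design)}.$$

Our estimator reads births minus deaths from the trend of the counts, and births plus deaths from their short-term fluctuations. Comparing fluctuations at two time scales separates this turnover from detection noise.

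For the lower bounds we return to the merge/split move of Winner et al., which cuts one lifetime in two. In a convolution algebra this move factors as a product, and each factor can be hidden in the randomness of the other individuals. This bounds the distance between two laws of the counts without evaluating either likelihood.

## 2. Related Work

Eick et al. (1993) analyze the $M_t/G/\infty$ queue. Gross et al. (2007) and Winner et al. (2015) develop samplers for its ecological version, and Winner & Sheldon (2016) give exact inference for Markovian count models. That work concerns computing with the model, while ours concerns what any method can learn from it.

N-mixture models (Royle, 2004; Dail & Madsen, 2011) estimate abundance and detection from unmarked counts, using many sites and parametric dynamics. Barker et al. (2018) question their reliability. Our estimator of the detection probability is a differenced form of the moment estimator for a binomial of unknown size (see Olkin et al., 1981). Our bursts resemble the robust design of Pollock (1982), except that we use the births and deaths within a burst where that design assumes there are none.

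Inferring turnover from fluctuating counts goes back to Smoluchowski (see Chandrasekhar, 1943). Goldenshluger (2016) estimates the service distribution and arrival rate of a stationary queue from exact counts over a long horizon. He notes that lower bounds for the queue itself seem intractable and proves them for a Gaussian surrogate. Goldenshluger & Koops (2019) give upper bounds for the nonstationary queue with known arrival intensity and exact, continuous observation. We know of no earlier matching bounds with unknown imperfect detection and freely chosen survey times.

We borrow several techniques. Our estimator adapts two-scale and pre-averaged volatility estimators (Zhang et al., 2005; Jacod et al., 2009), and the regime $T\asymp\epsilon^{-4}$ is the analogue of the rate of Gloter & Jacod (2001) and Reiß (2011). In those problems the drift is negligible, whereas here it exceeds the fluctuations by a factor $\sqrt\lambda$. Using a random mean to imitate extra variance follows Wang et al. (2008). Bounding total variation in a convolution algebra follows Le Cam (1960).

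## 3. Generative Model

The season is $[0,1]$. Births form a Poisson process on $\mathbb R$ with intensity $b$, and lifespans are independent with distribution function $G$. An individual born at time $a$ and dying at time $c$ is alive on $[a,c)$. The pairs $(a,c)$ form a Poisson process, whose intensity we call $\Lambda$.

Let $n(t)$ be the number alive at time $t$, and let $m(t)=\mathbb En(t)$. Deaths have intensity $d(t)=\int b(t-z)\,G(dz)$, and $m'=b-d$. Let $B(t)$ and $D(t)$ count the births and deaths in $(0,t]$. Our target is

$$N=n(0)+B(1),$$

the number of individuals present at some time in the season.

A *design* is a list of times $0\le t_1\le\dots\le t_T\le1$. It may be random, but it is chosen independently of the population and the counts. The *periodic* design is $t_k=k/T$. Each survey detects each living individual independently with probability $\alpha$, so

$$y_k\mid n\ \sim\ \text{Binomial}(n(t_k),\alpha),\quad\text{independently over }k.$$

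We write $\nu=(1-\alpha)/\alpha$.

Fix an integer $s\ge1$ and a constant $L$. For $\lambda\ge2$ and $0<\alpha_0\le1$, the class $\mathcal P(\lambda,\alpha_0)$ consists of all $(b,G,\alpha)$ with

$$\|b\|_1\le L\lambda,\quad \|b^{(s)}\|_2\le L\lambda,\quad \int_0^1m\ge\frac\lambda L,\quad G(z)\le L\sqrt z\ \text{ for all }z\ge0,\quad \alpha\ge\alpha_0 .$$

For suitable $L$ it contains Zonneveld's model, with normal birth times and exponential lifespans. We write $\lesssim$ and $\asymp$ for bounds up to constants depending on $s$ and $L$. Sobolev interpolation gives

$$\|b\|_\infty+\|d\|_\infty+\|b'\|_2+\|d'\|_2+\|m\|_\infty+\|m^{(s+1)}\|_2\lesssim\lambda. \tag{2}$$

Let $T^*$ be the least $T$ for which some design and estimator achieve

$$\Pr\big(|\hat N-N|\le\epsilon N\big)\ge3/4\quad\text{for every model in }\mathcal P(\lambda,\alpha_0). \tag{3}$$

Both may depend on $s,L,\lambda,\alpha_0,\epsilon$. Define $T^{\rm per}$ in the same way for periodic designs. Our main result is the following.

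**Theorem 1.** *For each integer $s\ge1$ and each sufficiently large $L$ there is $\epsilon_0>0$ with the following property. If $\epsilon\le\epsilon_0$ and $\alpha_0\lambda\epsilon^2\ge\log^3\lambda$, then, in the notation (1),*

$$T^*\asymp\frac1{\alpha_0^2\epsilon^2}+\frac{\nu_0K}{\epsilon^2},\qquad T^{\rm per}\asymp\frac1{\alpha_0^2\epsilon^2}+K+\frac{\nu_0K^{3/2}}\epsilon .$$

Under these hypotheses, three special cases are:

| Setting | Best design | Periodic design |
|---|---|---|
| $\alpha_0=1$ | $\epsilon^{-2}$ | $K$ |
| $\alpha_0<1$ fixed, $\lambda\le\epsilon^{-(4s+1)}$ | $\epsilon^{-4}$ | $\epsilon^{-4}$ |
| $\alpha_0<1$ and $\epsilon$ fixed, $\lambda\to\infty$ | $\lambda^{1/(2s+1)}$ | $\lambda^{3/(4s+2)}$ |

In Zonneveld's approximation the $y_k$ are independent Poisson variables with means $\alpha m(t_k)$. Under that law $\mathbb EN$ is not identifiable in our class for any $T$, because the models of Section 5.1 share $\alpha m$ and differ in $\mathbb EN$.

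## 4. Inference

### 4.1. Burst Designs and the Estimator

Let $R=2^{s+1}$, and define the Prouhet–Thue–Morse signs $\omega_1,\dots,\omega_R$ by

$$\sum_{i=1}^R\omega_ix^{i-1}=\prod_{j=0}^s\big(1-x^{2^j}\big).$$

Then $\omega_{2i}=-\omega_{2i-1}$, and $\sum_i\omega_iP(i)=0$ for every polynomial $P$ of degree at most $s$.

Suppose a window $(u,u+\eta]$ has surveys at $u+i\eta/(Rv)$ for $i=1,\dots,Rv$. Its *contrast of order $v$* is the vector $g$ with entry $\omega_{\lceil i/v\rceil}/v$ at the $i$th of these surveys and zero elsewhere. It annihilates polynomials in time of degree at most $s$.

A *burst design* has integer parameters $J,p\ge1$ and $v\ge2$. Cut the season into $J$ equal strata, and cut each stratum into $p$ windows of length $h=1/(pJ)$. Choose one of the $p$ positions uniformly at random. In each stratum, make $Rv$ equally spaced surveys in the window at that position. Thus $T=RJv$, and $p=1$ gives the periodic design.

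Let $U_j$ be the contrast of order $v$ on the $j$th burst, applied to $\mathbf y$. Cut this burst into $v$ equal subwindows, and let $U_{j,1},\dots,U_{j,v}$ be their contrasts of order 1, applied to $\mathbf y$. Define

$$\hat\alpha=1-\frac{\sum_{j,l}U_{j,l}^2}{\sum_ky_k},\qquad \hat H(t)=\frac{3p}{\hat\alpha^2(1-v^{-2})}\sum_{j\le Jt}\Big(U_j^2-\frac1{v^2}\sum_{l=1}^vU_{j,l}^2\Big).$$

The second statistic estimates $B(t)+D(t)$. Let $\hat n(t)$ be the count at the survey nearest to $t$, divided by $\hat\alpha$. Set

$$\hat B(t)=\tfrac12\big(\hat H(t)+\hat n(t)-\hat n(0)\big),\qquad \hat D(t)=\hat H(t)-\hat B(t),\qquad \hat N=\hat n(0)+\hat B(1).$$

The estimates are arbitrary if a denominator vanishes.

**Theorem 2.** *For each $\beta>0$ there is $C=C(s,L,\beta)$ such that the following holds for every model in $\mathcal P(\lambda,\alpha_0)$. Suppose $\lambda h\ge1$ and*

$$\xi:=\lambda h^{2s+1}+\frac1{\sqrt J}\Big(1+\frac\nu{vh}\Big)+\frac1{\alpha\sqrt T}+\frac1{\sqrt{\alpha\lambda}}\le\frac1C .$$

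*Then for each $t\in[0,1]$, with probability at least $1-\beta$, we have $|\hat\alpha/\alpha-1|\le C\xi$ and*

$$|\hat N-N|+|\hat n(t)-n(t)|+|\hat B(t)-B(t)|+|\hat D(t)-D(t)|\le C\xi\lambda .$$

The proof needs one lemma. For a contrast $g$, put $\Gamma(t)=\sum_{k:t_k\ge t}g_k$. This function vanishes outside the window. Across each pair of blocks of $v$ surveys, $|\Gamma|$ takes the values $0,\frac1v,\dots,1,\dots,\frac1v$. Hence

$$|\Gamma|\le1,\qquad\int\Gamma^2=\eta\,\frac{2v^2+1}{6v^2}. \tag{4}$$

**Lemma 1.** *Let $g_1,\dots,g_r$ be contrasts of order $v\ge1$ on disjoint windows of length $\eta$ with union $\mathcal W$. Put $\mathbf z=\mathbf y/\alpha$, $\sigma^2=\lambda(\eta+\nu/v)$, and*

$$S=\sum_j\Big((g_j\cdot\mathbf z)^2-\nu\sum_kg_{jk}^2z_k\Big).$$

*Then*

$$\mathbb E\Big|S-\sum_j\int\Gamma_j^2\,(b+d)\Big|\lesssim\sqrt r\,(\sigma+\sigma^2)+\lambda r\eta^{3/2}+\eta^{2s+1}\int_{\mathcal W}\big(m^{(s+1)}\big)^2 .$$

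*Proof.* Each individual contributes to $\mathbf z$ a vector $x$ with $x_k=\iota_k(1+\zeta_k)$. Here $\iota_k=\mathbf 1\{a\le t_k<c\}$, and the $\zeta_k$ are independent with mean 0 and variance $\nu$. Also $x_k^2=(1+\nu)x_k$. Integrals against $\Lambda$ below include the expectation over $\zeta$.

Put $\gamma_{jk}=g_{jk}\iota_k$ and $\bar\gamma_j=\sum_k\gamma_{jk}=\Gamma_j(a)-\Gamma_j(c)$. Summing over individuals $i$ and $i'$,

$$S=\sum_{i\ne i'}\sum_j(g_j\cdot x^i)(g_j\cdot x^{i'})+\sum_i\sum_jq_j(x^i),$$

where

$$q_j=\bar\gamma_j^2+\sum_k(2\bar\gamma_j\gamma_{jk}-\gamma_{jk}^2)\zeta_k+\sum_{k\ne l}\gamma_{jk}\gamma_{jl}\zeta_k\zeta_l .$$

Let $\mu_j=\sum_kg_{jk}m(t_k)$ and $\Sigma_{jj'}=\int(g_j\cdot x)(g_{j'}\cdot x)\,d\Lambda$. The moment formulas for Poisson U-statistics (Last & Penrose, 2017, Ch. 12) give

$$\mathbb ES=|\mu|^2+\sum_j\int\bar\gamma_j^2\,d\Lambda,\qquad \operatorname{Var}S=2\|\Sigma\|_F^2+\int\Big(\sum_j\big(2\mu_j\,g_j\cdot x+q_j\big)\Big)^2d\Lambda .$$

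For the mean, Taylor's theorem gives $|\mu|^2\lesssim\eta^{2s+1}\int_{\mathcal W}(m^{(s+1)})^2$. Moreover,

$$\int\bar\gamma_j^2\,d\Lambda=\int\Gamma_j^2(b+d)-2\int\Gamma_j(a)\Gamma_j(c)\,d\Lambda,$$

and the last integral has absolute value at most $\|b\|_\infty\eta G(\eta)\lesssim\lambda\eta^{3/2}$.

For the variance, the $\Gamma_j$ have disjoint supports and $\sum_kg_{jk}^2=R/v$. So every vector $u$ satisfies

$$u^\top\Sigma u=\int\Big(\sum_ju_j\bar\gamma_j\Big)^2d\Lambda+\nu\int\sum_{j,k}u_j^2\gamma_{jk}^2\,d\Lambda\lesssim\sigma^2|u|^2 .$$

Hence $\|\Sigma\|_F^2\lesssim r\sigma^4$ and $\mu^\top\Sigma\mu\lesssim\sigma^4+|\mu|^4$.

Given $(a,c)$, the mean of $\sum_jq_j$ is at most 4, and it is zero unless $a$ or $c$ lies in $\mathcal W$. Its conditional variance is $\lesssim r(\nu/v+\nu^2/v^2)$. Thus $\int(\sum_jq_j)^2d\Lambda\lesssim r(\sigma^2+\sigma^4)$. Altogether $\operatorname{Var}S\lesssim r(\sigma^2+\sigma^4)+|\mu|^4$, and the lemma follows. □

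*Proof of Theorem 2.* Let $S_{\rm c}(t)$ be the statistic of Lemma 1 for the bursts $j\le Jt$, and let $S_{\rm f}(t)$ be the statistic for their subwindows. The squared entries of the two kinds of contrast are $v^{-2}$ and 1, so

$$\frac{\hat\alpha^2}{\alpha^2}\hat H(t)=\frac{3p}{1-v^{-2}}\big(S_{\rm c}(t)-v^{-2}S_{\rm f}(t)\big),\qquad \frac{\hat\alpha}\alpha=1-\frac{S_{\rm f}(1)}{\sum_kz_k}. \tag{5}$$

By (4), the main terms of $S_{\rm c}-v^{-2}S_{\rm f}$ integrate $b+d$ over each burst against a bounded function of total mass $h(1-v^{-2})/3$. By (2), $b+d$ has total variation $O(\lambda)$ on $[0,1]$. So the main term in the first expression of (5) is $\int_0^t(b+d)+O(\lambda/J)$.

For the errors, let $\sigma^2=\lambda(h+\nu/v)\ge1$. Averaging over the random position gives $\mathbb E\int_{\mathcal W}(m^{(s+1)})^2\lesssim\lambda^2/p$. The expected error in $pS_{\rm c}(t)$ is therefore at most a constant times

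$$p\sqrt J\sigma^2+\lambda\sqrt h+\lambda^2h^{2s+1}\lesssim\xi\lambda .$$

There are at most $Jv$ subwindows, and their variance parameter is $\lambda(h/v+\nu)\le v\sigma^2$. So $pv^{-2}S_{\rm f}(t)$ obeys the same error bound. Since $B(t)$ and $D(t)$ have variance $O(\lambda)$,

$$\mathbb E\big|(\hat\alpha/\alpha)^2\hat H(t)-B(t)-D(t)\big|\lesssim\xi\lambda .$$

Lemma 1 also gives

$$\frac{\mathbb E|S_{\rm f}(1)|}{T\lambda}\lesssim\frac{1+\nu}{\sqrt T}+\lambda h^{2s+1}\le\xi .$$

Each $z_k$ has mean $m(t_k)$ and variance $m(t_k)/\alpha$, and $m$ is $O(\lambda)$-Lipschitz. Hence $T^{-1}\sum_kz_k$ is within $O(\xi\lambda)$ in mean of $\int_0^1m\ge\lambda/L$. Likewise $(\hat\alpha/\alpha)\hat n(t)$ is within $O(\xi\lambda)$ in mean of $n(t)$. The theorem follows from Markov's inequality, (5), and $B(t)-D(t)=n(t)-n(0)$. □

### 4.2. Lifespans

**Corollary 1.** *In Theorem 2, suppose also that $b$ and $d$ vanish outside $[0,1]$. Then $\sum_ky_k/(T\hat\alpha\hat N)$ estimates the mean lifespan with relative error $O(\xi)$ in probability. There is also an estimator of $G$ that is uniformly consistent in Wasserstein distance as $\xi\to0$.*

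*Proof.* The mean lifespan is $\int_0^1m/\mathbb EN$, so the first claim follows from the preceding proof.

Let $F$ be the law of a birth time. Clipped to $[0,1]$, the functions $\hat B/\hat N$ and $\hat D/\hat N$ are uniformly consistent in $L^1$ for the distribution functions of $F$ and $F*G$. On the compact set of pairs of laws on $[0,1]$, the map $(F,G)\mapsto(F,F*G)$ is continuous. It is injective because the Laplace transform of $F$ is positive. Its inverse is therefore uniformly continuous, and a minimum-distance estimator is consistent. □

## 5. Lower Bounds

We construct three pairs of hypotheses that have different abundances but are hard to distinguish. We first fix a deterministic design and a detection probability $\alpha$. For an interval $I$, put

$$M(I)=\frac{\#\{k:t_k\in I\}}{\nu},\qquad M=\frac T\nu,$$

with the convention $0/0=0$.

### 5.1. The Merge/Split Identity

Fix $\theta>0$ and a smooth integrable $f\ge0$ that is positive on $[-3,4]$ and has $f^{(s)}\in L^2$. Constants may now depend on $f$ and $\theta$. *Model 0* has birth intensity $b_0=\lambda f$ and exponential lifespans of rate $\theta$. It can be any Zonneveld model. Let $m$ be its mean curve, and note that $m\asymp\lambda$ on $[-1,2]$.

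For $0\le\delta\le1$, *model $\delta$* has birth intensity $b_\delta=b_0+\delta m$ and exponential lifespans of rate $\theta+\delta$. Since $m'=b_\delta-(\theta+\delta)m$, it has the same mean curve. Its value of $\mathbb EN$ is larger by $\delta\int_0^1m$. Let $P_\delta$ be its law of $\mathbf y$.

We work in the commutative Banach algebra of finite signed measures on $\mathbb Z_{\ge0}^T$. The product is convolution, the unit 1 is the point mass at zero, and $\|\cdot\|$ is the $\ell^1$ norm. Let $\tau_{[a,c)}$ be the law of the detections of one individual alive on $[a,c)$. Then $\tau_{[a,t)}\tau_{[t,c)}=\tau_{[a,c)}$. A Poisson population with intensity $\Lambda$ has count law $e^{\mathcal L}$, where

$$\mathcal L=\int(\tau_{[a,c)}-1)\,d\Lambda .$$

Write $P_\delta=e^{\mathcal L_\delta}$.

For a time $t$, let $a<t$ have density $b_\delta(a)e^{-(\theta+\delta)(t-a)}/m(t)$, and let $c-t$ be independent and exponential of rate $\theta$. Define

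$$A_t^-=\mathbb E\tau_{[a,t)}-1,\qquad A_t^+=\mathbb E\tau_{[t,c)}-1,\qquad C_t=\mathbb E\tau_{[a,c)}-1 .$$

Since $1+C_t=(1+A_t^-)(1+A_t^+)$,

$$A_t^-+A_t^+-C_t=-A_t^-A_t^+ . \tag{6}$$

The left side is a split move: it adds two short lifetimes and removes their union.

**Lemma 2.** $\displaystyle\mathcal L_\delta-\mathcal L_0=-\delta\int_0^1m(t)A_t^-A_t^+\,dt.$

*Proof.* Integrate the left side of (6) against $\delta m(t)\,dt$ over $\mathbb R$. With $z=c-a$, the coefficient of $(\tau_{[a,c)}-1)\,da\,dc$ is

$$\delta b_\delta(a)e^{-(\theta+\delta)z}+\delta m(a)\theta e^{-\theta z}-\theta b_\delta(a)\big(e^{-\theta z}-e^{-(\theta+\delta)z}\big).$$

This equals $b_\delta(a)(\theta+\delta)e^{-(\theta+\delta)z}-b_0(a)\theta e^{-\theta z}$, the difference of the two intensities. Finally, $A_t^-=0$ for $t\le0$ and $A_t^+=0$ for $t>1$. □

### 5.2. Hiding One Individual

On the triangle $-3<a<c<4$, every model $\delta$ has intensity at least $6\rho$, for some $\rho\asymp\lambda$. The *background* is a Poisson population with constant intensity $\rho$ on this triangle. Let $\mathbf Y$ be its counts and $Q=e^{\mathcal L_Q}$ their law.

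Suppose that $\mathcal L-3\mathcal L_Q$ and $\mathcal L'-3\mathcal L_Q$ are both exponents of compound Poisson laws. Then so are their convex combinations, and

$$\|e^{\mathcal L'}-e^{\mathcal L}\|=\Big\|\int_0^1(\mathcal L'-\mathcal L)e^{(1-r)\mathcal L+r\mathcal L'}dr\Big\|\le\|(\mathcal L'-\mathcal L)Q^3\| . \tag{7}$$

A random variable $W$ on the probability space of the background is a *weight* for $A$ if

$$(AQ)(\mathbf y)=\mathbb E[W\mathbf 1\{\mathbf Y=\mathbf y\}]\quad\text{for all }\mathbf y.$$

In that case $\|AQ\|\le\|W\|_2$. Write $W\otimes W'$ for the product of two weights evaluated on independent backgrounds. If $W_x$ and $W_x'$ are weights for $A_x$ and $A_x'$, then adding the counts of the two backgrounds shows that

$$\Big\|Q^2\int A_xA_x'\,\mu(dx)\Big\|\le\Big\|\int W_x\otimes W_x'\,\mu(dx)\Big\|_2 . \tag{8}$$

Inner products multiply under $\otimes$, so orthogonality in one factor is enough for orthogonality of the products.

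**Lemma 3.** *Let $t\in[-1,2]$ and $0<\eta\le1$.*

*(i) $C_t$ has a weight with $\|W\|_2^2\lesssim1/\lambda$.*

*(ii) If $I=(t-\eta,t)$ has $M(I)\le\rho/16$, then $A_t^+$ has a weight with $\|W\|_2^2\lesssim(\eta^{-1}+M(I))/\lambda$. Two such weights are orthogonal when their intervals are disjoint. The same holds for $A_t^-$ with $I=[t,t+\eta)$.*

*(iii) If $M\le\rho/16$, there is a martingale $(V_t)_{-1\le t\le2}$ such that $V_t$ is a weight for $1+A_t^+$ and, for $t<t'$,*

$$\|V_{t'}-V_t\|_2^2\lesssim\big(t'-t+M([t,t'))\big)/\lambda .$$

*Proof.* In the definitions of $A_t^\pm$ and $C_t$, move any birth before $-1$ to a uniform point of $(-2,-1)$. Move any death after 2 to a uniform point of $(2,3)$. This changes no detection. Now $a$ and $c$ have densities $\phi_t^-$ on $(-2,t)$ and $\phi_t^+$ on $(t,3)$, both bounded by a constant.

Let $n_k$ be the number of background individuals alive at $t_k$. For $\alpha<1$ and $n_k\ge1$, the likelihood ratio of Binomial$(n_k-1,\alpha)$ to Binomial$(n_k,\alpha)$ is

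$$\ell_k=\frac{n_k-Y_k}{(1-\alpha)n_k}.$$

Set $\ell_k=1$ if $n_k=0$. Multiplying by $\ell_k$ erases one living individual from survey $k$. Given the population, the $\ell_k$ are independent with mean 1, and the second moment is $1+1/(\nu n_k)$ when $n_k\ge1$. If $\alpha=1$, the hypotheses ensure that no $\ell_k$ is used.

Let $n_*$ count the individuals born in $(-3,-2)$ who die in $(3,4)$. It is Poisson with mean $\rho$, so $\Pr(n_*<\rho/2)\le e^{-\rho/8}$. For $0\le x\le\rho/16$ it follows that

$$\mathbb E\frac{e^{x/(1+n_*)}}{1+n_*}\lesssim\frac1\lambda,\qquad \mathbb Ee^{x/(1+n_*)}-1\lesssim\frac x\lambda . \tag{9}$$

We use the Mecke formula (Last & Penrose, 2017, Ch. 4). For a Poisson process $\Phi$ of intensity $\rho$, it says that $\mathbb E\sum_{x\in\Phi}F(x,\Phi\setminus x)=\rho\int\mathbb EF(x,\Phi)\,dx$.

(i) By this formula, $\rho^{-1}\sum_i\phi_t^-(a_i)\phi_t^+(c_i)-1$ is a weight for $C_t$. It has mean zero and variance $O(1/\lambda)$.

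(ii) Take an individual born in $I$ and erase it until time $t$. That is, put

$$V=\frac1{\rho\eta}\sum_{i:\,a_i\in I}\phi_t^+(c_i)\prod_{k:\,a_i\le t_k<t}\ell_k .$$

By the Mecke formula, $V-1$ is a weight for $A_t^+$. Let $\bar V$ be the same sum without the products. It has mean 1 and variance $O(1/(\lambda\eta))$, and it is independent of $n_*$. Every factor $\ell_k$ in a nonzero term has $n_k\ge1+n_*$. Therefore

$$\mathbb EV^2\le\mathbb E\bar V^2\cdot\mathbb Ee^{M(I)/(1+n_*)},$$

and (9) gives the bound.

For disjoint intervals, $V$ and $V'$ erase at disjoint sets of surveys and sum over disjoint sets of individuals. Hence $\mathbb EVV'=\mathbb E\bar V\bar V'=1$. For $A_t^-$, sum $\phi_t^-(a_i)$ over individuals with $c_i\in I$, and erase them on $[t,c_i)$.

(iii) Form a cohort by keeping each individual born in $(-2,-1)$ with probability $\phi_{-1}^+(c)/\|\phi_{-1}^+\|_\infty$. On $[-1,2]$ its size is a pure death process of rate $\theta$, with Poisson marginals of mean $\asymp\lambda$. Let $\bar V_t$ be its size divided by its mean. This is a martingale with $\|\bar V_{t'}-\bar V_t\|_2^2\lesssim(t'-t)/\lambda$.

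Put $\Pi_t=\prod_{t_k<t}\ell_k$ and $V_t=\bar V_t\Pi_t$. By the Mecke formula, $V_t$ is a weight for $1+A_t^+$. It is a martingale for the filtration generated by the lifetimes outside the cohort, the cohort size up to $t$, and the counts before $t$. Write

$$V_{t'}-V_t=(\bar V_{t'}-\bar V_t)\Pi_t+\bar V_{t'}(\Pi_{t'}-\Pi_t).$$

Given the population, the second moments of these terms are at most

$$(\bar V_{t'}-\bar V_t)^2e^{M/(1+n_*)}\qquad\text{and}\qquad\bar V_{t'}^2\,M([t,t'))\,\frac{e^{M/(1+n_*)}}{1+n_*}.$$

The cohort is independent of $n_*$, so (9) completes the proof. □

### 5.3. Turnover and Detection Noise

**Theorem 3.** *Every design satisfies $\|P_\delta-P_0\|\lesssim\delta\sqrt T$. If $\lceil\sqrt M\rceil\le\rho/16$, then also $\|P_\delta-P_0\|\lesssim\delta(1+M)^{1/4}$.*

*Proof.* Suppose $[0,1]$ is cut into $r$ pieces so that each open piece $(u,u')$ has

$$M((u,u'))\le\min\{1/(u'-u),\ \rho/16\}.$$

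For $t$ in such a piece, apply Lemma 3(ii) with the intervals $(u,t)$ and $[t,u')$. Weights from different pieces are orthogonal. Lemma 2, (7) and (8) give

$$\|P_\delta-P_0\|^2\lesssim\delta^2\sum_{\text{pieces}}\Big(\int_u^{u'}\frac{dt}{\sqrt{(t-u)(u'-t)}}\Big)^2=\pi^2\delta^2r .$$

Cutting at every survey gives $r\le T+1$, which proves the first bound.

For the second, let $r_0=\lceil\sqrt M\rceil$. Cut at the multiples of $1/r_0$ and at the surveys numbered $\lceil jT/r_0\rceil$ for $j=1,\dots,r_0$. Each open piece has length at most $1/r_0$ and mass at most $M/r_0\le r_0$. There are at most $2r_0$ pieces. □

### 5.4. Turnover and Irregular Births

Small ripples in the birth intensity can imitate extra turnover. Let $1/h$ be a positive integer, and define the cells $I_j=((j-1)h,jh]$. Fix a smooth probability density $\psi$ supported in $(0,1)$. We use one of two families of bumps:

- A **sliding bump** is $\psi_t(u)=h^{-1}\psi((u-t)/h)$.
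- A **cell bump** is $\psi_t(u)=h^{-1}\psi(u/h-j+1)$ for $t\in I_j$.

Let $w=m\chi$, where $0\le\chi\le1$ is a fixed Lipschitz function that equals 1 on $[0,1]$ and vanishes outside $[-\frac12,\frac32]$. Put $\bar w=\int w(t)\psi_t\,dt$. Draw a Poisson process $\Xi$ of intensity $2\delta w$, and set

$$\tilde b=b_0-2\delta\bar w+\sum_{t\in\Xi}\psi_t .$$

In both cases of the theorem below, $\bar w\lesssim\lambda$ and $\bar w$ is supported in $[-1,2]$. We take $\delta$ small enough that $2\delta\bar w\le b_0/2$. Then

$$\tilde b\ge b_0/2,\qquad\mathbb E\tilde b=b_0,\qquad\mathbb E\|(\tilde b-b_0)^{(s)}\|_2^2\lesssim\delta\lambda h^{-2s-1}. \tag{10}$$

Let $\tilde P$ be the law of the counts with birth intensity $\tilde b$ and lifespan rate $\theta$, averaged over $\Xi$.

**Theorem 4.** *We have*

$$\|\tilde P-P_\delta\|\lesssim\delta\big(1+(\lambda h^3)^{-1/2}+\mathcal E\big)$$

*in each of the following cases.*

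*(a) The bumps are sliding, $h\le1/2$, and $M\le h^{-2}\le\rho/16$. Here*

$$\mathcal E^2=\sum_j\min\{hM_j,(hM_j)^2\},\qquad M_j=M(I_{j-1}\cup I_j\cup I_{j+1}).$$

*(b) The bumps are cell bumps and the design is periodic with $T=1/h$. Here $\mathcal E=0$.*

*Proof.* Write $A_t=A_t^+$ and $\bar A_t=\int\psi_t(u)A_u\,du$. Given $\Xi$, the count law is $\exp\int\tilde b(u)A_u\,du$. Averaging gives $\tilde P=e^{\tilde{\mathcal L}}$, where

$$\tilde{\mathcal L}=\mathcal L_0+2\delta\int w(t)\big(e^{\bar A_t}-1-\bar A_t\big)dt .$$

The deterministic part of $\tilde b$ is at least $b_0/2$, so (7) applies. By Lemma 2 and (6),

$$\frac{\tilde{\mathcal L}-\mathcal L_\delta}\delta=\int w\Big[A_tC_t-A_t^-A_t^2+\bar A_t^3\int_0^1(1-r)^2e^{r\bar A_t}dr+\big(\bar A_t^2-A_t^2\big)\Big]dt . \tag{11}$$

We bound each of the four terms after multiplication by $Q^3$. All times lie in $[-1,2]$.

**Local weights.** In case (a), let $\eta^+(t)$ be the largest $\eta\le h$ with $\eta M((t-\eta,t))\le1$. Define $\eta^-(t)$ in the same way with $[t,t+\eta)$. Lemma 3(ii) gives weights $W_t^\pm$ for $A_t^\pm$ with

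$$\|W_t^\pm\|_2^2\lesssim\frac1{\lambda\eta^\pm(t)} .$$

For $\eta\le h$, the integral of $M((t-\eta,t))$ over $t\in I_j\cup I_{j+1}$ is at most $\eta M_j$. By Markov's inequality, the set of such $t$ with $\eta^+(t)<\eta$ has measure at most $\eta^2M_j$. Integrating this tail bound gives, for $q\in\{1,3/2\}$,

$$\int_{I_j\cup I_{j+1}}(\eta^+)^{-q}\lesssim h^{1-q}(1+hM_j)^{q/2}. \tag{12}$$

The same holds for $\eta^-$ on $I_{j-1}\cup I_j$. Since $\sum_jhM_j\le3hM\le3/h$, summing gives

$$\int_{-1}^2(\eta^\pm)^{-q}\lesssim h^{-q}. \tag{13}$$

In case (b), no survey lies in the interior of a cell. Because lifespans are exponential, $A_t^\pm$ is then a scalar multiple $1+O(h)$ of its value at the midpoint of the cell. We use the midpoint weights with $\eta^\pm=h/2$, and (13) holds again.

In both cases, weights $W_t^+$ from cells at distance at least 2 are orthogonal.

**First term.** By (8) and Lemma 3(i), its squared norm is at most a constant times

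$$\sum_j\Big(\int_{I_j}(\eta^+)^{-1/2}\Big)^2\le h\int(\eta^+)^{-1}\lesssim1 .$$

**Second and third terms.** Give one copy of $Q$ to each of the three factors, and note that $e^{r\bar A_t}$ is a probability law. By the inequalities of Young and Jensen, these terms have norm at most a constant times

$$\lambda\int_{-1}^2\big(\|W_t^+\|_2^3+\|W_t^-\|_2^3\big)dt\lesssim(\lambda h^3)^{-1/2}.$$

**Fourth term.** In case (b), $\bar A_t^2-A_t^2$ is a scalar $O(h)$ times $A_t^2$. Its contribution is $\lesssim h\int(\eta^+)^{-1}\lesssim1$, which finishes that case.

In case (a), put $\kappa(u,u')=\int w(t)\psi_t(u)\psi_t(u')\,dt$. Then $\kappa\lesssim(\lambda/h)\mathbf 1\{|u-u'|\le h\}$, and

$$\int w\,(\bar A_t^2-A_t^2)\,dt=\int(\bar w-w)A_u^2\,du-\iint_{u<u'}\kappa(u,u')(A_u-A_{u'})^2\,du\,du' .$$

Since $|\bar w-w|\lesssim\lambda h$, the first integral contributes $O(1)$ by (13). Split the second according to the cell $I_j$ that contains $u$, and apply (8).

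If $hM_j\le1$, use the martingale weights $V_u-V_{u'}$. The cell then contributes a random variable of $L^2$ norm $\lesssim h(h+M_j)$.

If $hM_j>1$, use the weights $W_u^+-W_{u'}^+$. By (12), the cell contributes a random variable of $L^2$ norm $\lesssim(hM_j)^{1/2}$.

Within each of these two families, contributions of cells at distance at least 3 are orthogonal. The total is therefore $\lesssim1+\mathcal E$. □

### 5.5. Abundance and Detection Probability

From now on take $\theta=1$. Choose $f$ compactly supported, with $f=1$ on $[0,1]$ and $\int_{-\infty}^0f(a)e^a\,da=1$. Then $m=\lambda$ on $[0,1]$.

Let $P'$ be the count law of model 0 with detection probability $(1+\delta)\alpha_0$. Let $P''$ be the count law with birth intensity $(1+\delta)b_\delta$, lifespan rate $1+\delta$ and detection probability $\alpha_0$. The two values of $\mathbb EN$ are $2\lambda$ and $(1+\delta)(2+\delta)\lambda$.

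**Theorem 5.** *If $\alpha_0\le1/4$, then every design satisfies*

$$\|P'-P''\|\lesssim\delta+Te^{-\lambda/8}+\sqrt T\Big(\alpha_0^2\delta^2+\frac{\alpha_0\log^3\lambda}\lambda\Big)^{1/2}.$$

We need two lemmas, which are proved in the supplementary material.

**Lemma 4.** *In each of these two models, $n$ can be coupled with a centered Gaussian process $X$ of the same covariance so that $\mathbb E\big(n(t)-\mathbb En(t)-X(t)\big)^2\lesssim\log^3\lambda$ for every $t\in[0,1]$.*

**Lemma 5.** *Let $\alpha_0\le1/4$, let $n,n'\in[\lambda/2,3\lambda]$ be integers, and let $p,p'\in[\alpha_0,2\alpha_0]$. The Hellinger distance between* Binomial$(n,p)$ *and* Binomial$(n',p')$ *is at most a constant times*

$$|p-p'|+\frac{|np-n'p'|}{\sqrt{\alpha_0\lambda}} .$$

*Proof of Theorem 5.* Let $n',n''$ be the two populations and $X',X''$ their Gaussian approximations. On $[0,1]$, the processes $(1+\delta)X'$ and $X''$ are stationary Ornstein–Uhlenbeck processes with rates 1 and $1+\delta$. They have the same quadratic variation, $2(1+\delta)^2\lambda$ per unit time, and their initial variances have ratio $1+\delta$. By Girsanov's formula, their Kullback–Leibler divergence is $O(\delta^2)$. They can therefore be coupled to agree with probability $1-O(\delta)$.

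Glue this coupling to those of Lemma 4. Let $\Omega$ be the event that the two Gaussian processes agree and that both populations lie in $[\lambda/2,3\lambda]$ at every survey. Then $\Pr(\Omega^c)\lesssim\delta+Te^{-\lambda/8}$. Since $(1+\delta)n'$ and $n''$ have equal means,

$$\mathbb E\big[\big((1+\delta)\alpha_0n'(t_k)-\alpha_0n''(t_k)\big)^2\mathbf 1_\Omega\big]\lesssim\alpha_0^2\log^3\lambda .$$

Given the populations, both count laws are products, so their $\ell^1$ distance is at most a constant times the square root of the sum of the squared Hellinger distances. Apply Lemma 5 on $\Omega$, then take expectations and use Jensen's inequality. □

### 5.6. Proof of Theorem 1

Taking $\epsilon_0$ small makes $\lambda$, and hence $\alpha_0\lambda\epsilon^2$, as large as we wish.

**Upper bounds.** For $T^*$, take

$$J=\lceil\epsilon^{-2}\rceil,\qquad p=\lceil K/J\rceil,\qquad v=\lceil2\alpha_0^{-2}+\nu_0K\rceil .$$

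For $T^{\rm per}$, take

$$J=\lceil K\rceil,\qquad p=1,\qquad v=\Big\lceil2+\frac{\nu_0\sqrt K}\epsilon+\frac1{\alpha_0^2\epsilon^2K}\Big\rceil .$$

In both cases $1/h\asymp K\le\max\{\epsilon^{-2},\sqrt\lambda\}$, so $\lambda h\ge1$. Also $\xi\lesssim\epsilon$, and $T=RJv$ has the claimed order. Replace $\epsilon$ by a small constant multiple of itself and apply Theorem 2. Since $N\ge\lambda/(2L)$ with probability close to 1, we obtain (3).

**Reduction to testing.** Let $\delta=20\epsilon$, and use $\alpha=\alpha_0$ in Theorems 3 and 4. For large $L$, all our models with deterministic intensities belong to $\mathcal P(\lambda,\alpha_0)$. By (10) and Markov's inequality, there is $c_1>0$ such that the model with intensity $\tilde b$ belongs to it with probability at least $0.95$ whenever

$$1/h\le c_1(\lambda/\epsilon)^{1/(2s+1)}. \tag{14}$$

Consider any of the pairs $(P_0,P_\delta)$, $(\tilde P,P_\delta)$ and $(P',P'')$. Under each hypothesis, $\mathbb EN\le6\lambda$ and $\operatorname{Var}N\lesssim\lambda$. So $|N-\mathbb EN|\le\epsilon\lambda$ with probability at least $0.95$. An estimator satisfying (3) is then within $8\epsilon\lambda$ of $\mathbb EN$ with probability at least $0.65$.

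The two means differ by at least $20\epsilon\lambda$. Hence (3) forces the two count laws to be at distance at least $1/2$, on average over the design. We derive each term of the lower bounds from this fact.

**Lower bounds from Theorems 3 and 5.** The first bound of Theorem 3 gives $T\gtrsim\epsilon^{-2}$. If $\alpha_0<1$ and $M\le\epsilon^{-4}$, its second bound applies and forces $M\gtrsim\epsilon^{-4}$. Thus

$$T\gtrsim\epsilon^{-2}+\nu_0\epsilon^{-4}. \tag{15}$$

If $\alpha_0>1/4$, this already gives $T\gtrsim(\alpha_0\epsilon)^{-2}$. Otherwise, suppose $T\le(\alpha_0\epsilon)^{-2}$, which is at most $\lambda^2$. Theorem 5 bounds the distance by a constant times $\epsilon+\lambda^2e^{-\lambda/8}+\alpha_0\epsilon\sqrt T$. So again $T\gtrsim(\alpha_0\epsilon)^{-2}$.

When $K=\epsilon^{-2}$, these bounds prove both claims.

**Lower bounds from Theorem 4.** Now suppose $K=(\lambda/\epsilon)^{1/(2s+1)}\ge\epsilon^{-2}$. Take $c_1\le1$ and $1/h=\lfloor c_1K\rfloor$. Since $\lambda\ge\epsilon K^3\ge K^{5/2}$,

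$$h^{-2}\le\lambda^{4/5}\le\rho/16,\qquad\delta(\lambda h^3)^{-1/2}\lesssim\sqrt\epsilon .$$

Let $c_2>0$ be a sufficiently small constant.

Suppose an arbitrary design has $M\le c_2K\epsilon^{-2}$. Then $M\le h^{-2}$ and $\mathcal E^2\le3hM\lesssim c_2\epsilon^{-2}$. Theorem 4(a) makes the distance less than $1/2$. Hence $T\gtrsim\nu_0K\epsilon^{-2}$.

Suppose a periodic design has $T\le1/h$. Use Theorem 4(b) with cells of length $1/T$, which satisfies (14). The distance is $O(\sqrt\epsilon)$. So a successful periodic design has $T>1/h\gtrsim K$, and then $M_j\le4hM$ when $\alpha_0<1$.

If such a design has $M\le c_2K^{3/2}/\epsilon$, then $M\le h^{-2}$ and $\mathcal E^2\lesssim h^3M^2\lesssim c_2^2\epsilon^{-2}$. Theorem 4(a) again makes the distance less than $1/2$. Hence $T\gtrsim\nu_0K^{3/2}/\epsilon$. □

## 6. Conclusion

Within the smoothness class and accuracy range of Theorem 1, one season of unmarked counts determines abundance, detection, births and deaths, and we have found the number of surveys needed for abundance up to constants. The cost has three sources: detection noise hides turnover, irregular births imitate it, and a small detection probability is hard to tell from a slightly different one. Theorems 3 and 4 hold with $\alpha$ known, so not knowing $\alpha$ costs only a constant factor unless $\alpha_0$ is much smaller than $1/K$.

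The results rely on Poisson births and on independent detection with a constant probability. We have not optimized the constants or tested the estimator on field data. It remains open whether choosing survey times in response to earlier counts can reduce the order of $T^*$.

## Supplementary Material

### 1. Proof of the Gaussian Coupling

We use two consequences of the theorems of Komlós et al. (1975).

- A uniform sample of size $r$, with empirical distribution function $F_r$, can be coupled with a Brownian bridge $\beta$ so that $\sup_u|r(F_r(u)-u)-\sqrt r\,\beta(u)|$ has $L^2$ norm $O(\log(r+2))$.
- A Poisson variable $r$ of mean $\mu$ can be coupled with a standard normal $\zeta$ so that $\|r-\mu-\sqrt\mu\,\zeta\|_2=O(\log(\mu+2))$.

*Proof of Lemma 4.* List the dyadic points level by level as $0,1,\frac12,\frac14,\frac34,\dots$. Group the individuals present during the season by the first listed point at which they are alive. The groups are independent.

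Let $x_-<x<x_+$ be the nearest previously listed neighbors of $x$, taken to be infinite if absent. The group of $x$ occupies the rectangle $a\in(x_-,x]$, $c\in(x,x_+]$. Because lifespans are exponential, the intensity on this rectangle is a product. So, given the group size $r\sim\text{Poisson}(\mu)$, the birth times and death times are two independent i.i.d. samples.

Let $F(t)$ be the probability that a member is alive at $t$. The number alive is $rF_r(F(t))$, where one uniform sample is used for $t\le x$ and an independent one for $t>x$. Couple $r$ with $\zeta$. Given $(r,\zeta)$, couple the two samples with independent bridges. The bridges are then independent of $(r,\zeta)$. With $\beta$ denoting the bridge for the relevant side of $x$, the Gaussian process

$$\sqrt\mu\,\big(F(t)\zeta+\beta(F(t))\big)$$

has the same covariance as the group count. The centered count differs from it by

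$$\big[r(F_r(F)-F)-\sqrt r\,\beta(F)\big]+F\,(r-\mu-\sqrt\mu\,\zeta)+(\sqrt r-\sqrt\mu)\beta(F),$$

where $F=F(t)$. Since $\mathbb E(\sqrt r-\sqrt\mu)^2\le1$, this error has second moment $O(\log^2\lambda)$. The second moment is also at most $4\mu$.

The errors of different groups are independent and centered. A given $t$ is affected by at most two groups on each level, and a group on level $i$ has $\mu\lesssim\lambda4^{-i}$. Let $X$ be the sum of the Gaussian processes. The total squared error has expectation at most a constant times

$$\sum_{i\ge0}\min\{\log^2\lambda,\ \lambda4^{-i}\}\lesssim\log^3\lambda .\qquad\square$$

### 2. Proof of the Binomial Comparison

*Proof of Lemma 5.* Assume $n\le n'$ and put $\mu=np$. We first increase the number of trials while holding the mean fixed.

For $j\ge n$, let $q=\mu/(j+1)\le1/2$, $x=q/(j(1-q))$ and $u=x(j-1)/j$. Summing with the binomial theorem shows that the $\chi^2$ divergence of Binomial$(j,\mu/j)$ from Binomial$(j+1,q)$ satisfies

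$$1+\chi^2=(1+x/j)^{j-1}(1-u+x^2)\le e^u(1-u+x^2)\le1+e\,x^2 .$$

Their Hellinger distance is therefore $O(x)=O(\mu/j-\mu/(j+1))$. Summing over $n\le j<n'$, the distance from Binomial$(n,p)$ to Binomial$(n',\mu/n')$ is at most a constant times

$$p-\frac\mu{n'}\le|p-p'|+\frac{|np-n'p'|}{n'} .$$

Finally, comparing $n'$ independent Bernoulli trials bounds the squared distance from Binomial$(n',\mu/n')$ to Binomial$(n',p')$ by

$$\frac{n'(\mu/n'-p')^2}{p'(1-p')}\lesssim\frac{(np-n'p')^2}{\alpha_0\lambda}.$$

Since $n'\gtrsim\sqrt{\alpha_0\lambda}$, the triangle inequality gives the lemma. □
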